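\documentclass[aps,pra,twocolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\id}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mat}{\mathrm{Mat}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Bipartite discrimination of independently prepared quantum states can jump from almost impossible to perfect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties restricted to local operations and classical communication (LOCC) can find it easier to identify $N$ independently prepared states than to identify one. Akibue and Kato discovered this failure of parallel repetition for Bell states, where the success probability starts above $1/2$ and approaches $1$ as $N\to\infty$. In this paper, we show that the failure can be as large and as sudden as possible. For every $\epsilon>0$, there is an ensemble of orthogonal pure states such that one sample is identified with probability at most $\epsilon$, even by separable measurements, whereas two independent samples are both identified with certainty by two-way LOCC. The jump can be placed at any prescribed number of samples. It cannot occur for orthogonal maximally entangled states, for which $N$ repetitions raise the success probability by a factor of at most $2N$. The same construction gives data hiding states that become perfectly distinguishable with an exactly returned entanglement catalyst, which answers a question of Philip and Streltsov. The states are built from representations of a free group. They are finite dimensional, but we obtain no bound on their dimension.
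\end{abstract}

\maketitle

\section{Introduction}
Mutually orthogonal states of a bipartite system need not be distinguishable by {\it local operations and classical communication} (LOCC) \cite{domino}. In {\it quantum data hiding}, the two parties, Alice and Bob, can hardly do better than a blind guess \cite{DLT}. It is natural to ask how this restriction behaves when the task is repeated. Suppose that each of $N$ subsystems carries a state sampled independently from one known ensemble, and let $\gamma^{(N)}$ be the best probability of identifying all $N$ states by LOCC.

For unrestricted measurements, the corresponding probability is the $N$th power of the single-system value \cite{GMRB}. Akibue and Kato showed that LOCC behaves differently \cite{AK}. If three or four Bell states are sampled from a distribution of entropy less than one bit, then $\gamma^{(N)}<1$ for every $N$, and yet $\gamma^{(N)}\to1$. Viewed as an {\it interactive game}, their task shows that the parallel repetition theorem \cite{Raz} has no general analogue for quantum players who communicate classically. Ha and Kim later gave conditions for the LOCC success probability to factorize, together with further ensembles for which it does not \cite{HK}.

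These results leave the size of the effect open. In the example of \cite{AK}, a single game is already won with probability above $1/2$. If only the limit matters, $\gamma^{(1)}$ can be made of order $\epsilon$ by taking a hard ensemble and adding a recognizable, highly entangled state with probability $\epsilon$. The players must then wait about $1/\epsilon$ repetitions for that state to appear. One could therefore still hope that a game which is almost never won remains hard when it is played twice.

In this paper, we show that this is false. For every $k\geq2$ and $\epsilon>0$, we construct a finite-dimensional ensemble of equiprobable orthogonal pure states with
\begin{equation}
\label{eq:main}
 \gamma^{(N)}\leq\epsilon\ \ (1\leq N<k),\qquad \gamma^{(N)}=1\ \ (N\geq k).
\end{equation}
The upper bound holds for all separable measurements. The value $1$ is attained by a finite protocol with two-way communication. We know of no earlier example in which a bounded number of repetitions takes an arbitrarily small success probability even to a constant. We also prove that $\gamma^{(N)}\leq2N\gamma^{(1)}$ for orthogonal maximally entangled states in any dimension, so Eq.~\eqref{eq:main} cannot be reached by passing to larger Bell bases. A threshold in the number of copies is known for a different task, probabilistic entanglement distillation \cite{Watrous}.

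Our protocol spends entanglement to identify one state and then recovers the same amount from that state. This idea is due to Yu, Duan, and Ying, who found four states that are perfectly distinguishable with a {\it catalyst} \cite{YDY}. Without the catalyst, their states are identified with probability $3/4$ \cite{BCJRWY}; see \cite{HPS} for more examples. Philip and Streltsov asked whether a catalyst can break data hiding \cite{PS}. They ruled this out for separable states, and gave an approximate attack on certain entangled states that uses a quantum memory which need not be restored. We answer their question affirmatively, with no error and with the catalyst returned exactly.

The difficulty is that a state must contain enough entanglement to pay for its own identification, while this entanglement must be useless beforehand. We conceal it behind local unitaries selected by a short key, in the spirit of information locking \cite{DHLST,HLSW,FHS}, and store the key in a Bell state. The concealment has to survive joint measurements on several subsystems, assisted by almost enough entanglement to read a key. We prove this first for the regular representation of a free group, using the decomposition by first letters familiar from the work of Powers and Haagerup \cite{Powers,Haagerup}. A theorem of Haagerup and Thorbj{\o}rnsen \cite{HT} then brings us to finite dimension, although without a bound on the dimension.

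Section \ref{sec:def} fixes the notation, and Section \ref{sec:mes} treats maximally entangled states. Section \ref{sec:construction} describes our states and the protocol that identifies them. Section \ref{sec:bound} bounds what separable measurements can learn about them. Section \ref{sec:game} derives Eq.~\eqref{eq:main} and the result on catalysis, and Section \ref{sec:conclusion} concludes.

\section{Definitions and notations}
\label{sec:def}
Let $\{(p_m,\rho_m)\}_m$ be a finite ensemble of states on a finite-dimensional space $\mathcal{A}\otimes\mathcal{B}$. For $\mathbf{m}=(m_1,\dots,m_N)$, put $p_{\mathbf{m}}=\prod_np_{m_n}$ and $\rho_{\mathbf{m}}=\otimes_n\rho_{m_n}$, where Alice holds every copy of $\mathcal{A}$ and Bob every copy of $\mathcal{B}$. The success probability for the $N$-{\it fold ensemble} is
\begin{equation}
 \gamma^{(N)}=\sup\sum_{\mathbf{m}}p_{\mathbf{m}}\tr(M_{\mathbf{m}}\rho_{\mathbf{m}}),
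\end{equation}
with the supremum over positive-operator valued measures (POVMs) $\{M_{\mathbf{m}}\}$ implemented by LOCC.

A POVM is {\it separable} if each of its elements is a nonnegative combination of projectors onto product vectors. Every LOCC measurement is separable. For two bipartite states, we define
\begin{equation}
 \dist(\rho,\rho')=\sup\frac12\sum_v\big|\tr M_v(\rho-\rho')\big|,
\end{equation}
with the supremum over separable POVMs $\{M_v\}$.

On $\C^n$, let $X\ket{x}=\ket{x+1}$ and $Z\ket{x}=e^{2\pi ix/n}\ket{x}$ for $x\in\Z_n$. The $n^2$ {\it Weyl operators} $X^aZ^b$ are orthonormal for the normalized trace $\tau=\tr/n$. We write $\ket{\Phi_n}=n^{-1/2}\sum_x\ket{x,x}$, and denote the projector onto a vector by the same symbol without the ket. Then
\begin{equation}
\label{eq:weyl}
 n^2\Phi_n=\sum_PP\otimes\bar P,
\end{equation}
where $P$ runs over the Weyl operators. The Bell basis of $\C^d\otimes\C^d$ consists of $\ket{B_u}=(\id\otimes X^{u_1}Z^{u_2})\ket{\Phi_d}$ with $u\in\Z_d^2$.

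The partial transpose is given by $(A\otimes B)^\Gamma=A\otimes B^T$. In infinite dimension, we apply it only to finite sums of such products of bounded operators. Since $\bra{b}B\ket{b}=\bra{\bar b}B^T\ket{\bar b}$, all unit vectors $a,b$ satisfy
\begin{equation}
\label{eq:gamma}
 |\bra{a,b}Y\ket{a,b}|\leq\|Y^\Gamma\|,
\end{equation}
where $\|\cdot\|$ is the operator norm. The operator $n\Phi_n^\Gamma$ is the swap, so $\|\Phi_n^\Gamma\|=1/n$ and $\|B_u^\Gamma\|=1/d$.

\section{Upper bound for maximally entangled states}
\label{sec:mes}
We first show that repetition helps only gradually for ensembles of the kind studied in \cite{AK}.

\begin{theorem}
\label{thm:mes}
For any ensemble of mutually orthogonal maximally entangled states on $\C^d\otimes\C^d$, with any probabilities, and for any $N$,
\begin{equation}
 \gamma^{(N)}\leq2N\gamma^{(1)}.
\end{equation}
\end{theorem}

\begin{proof}
Number the states so that $p_1\geq p_2\geq\cdots$, and let $w=\sum_{m\leq d}p_m$. Appendix \ref{app:random} shows that $\gamma^{(1)}\geq w/2$. It remains to prove $\gamma^{(N)}\leq Nw$.

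We start from the bound used in \cite{Nathanson,AK}. Each $\rho_{\mathbf{m}}$ has overlap at most $d^{-N}$ with any product vector. Hence, for a separable POVM, the numbers $\tr(M_{\mathbf{m}}\rho_{\mathbf{m}})\in[0,1]$ sum to at most $d^{-N}\tr\id=d^N$. Thus $\gamma^{(N)}$ is at most the sum of the $d^N$ largest $p_{\mathbf{m}}$.

List the strings by decreasing probability, breaking ties by increasing $\sum_nm_n$. A string whose entries all exceed $d$ comes after each of the $d^N$ strings in $\{1,\dots,d\}^N$. Therefore each of the first $d^N$ strings has an entry at most $d$, and their total probability is at most $Nw$.
\end{proof}

\section{Construction of the states and an LOCC measurement}
\label{sec:construction}
Fix integers $d,M\geq2$, and put $G=dM$. A message $m\in\Z_M$ is encoded in the maximally entangled state
\begin{equation}
 \ket{\Theta_m}=\ket{\Phi_d}\otimes(\id\otimes X^m)\ket{\Phi_M}\in\C^G\otimes\C^G .
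\end{equation}
Given this state, Alice and Bob can read $m$ from the second factor and keep the first. We prevent them from doing so by local unitaries that depend on a key $u\in\Z_d^2$.

Let $\F$ be the free group on the generators $g_{u,x}$ and $h_{u,x}$, where $u\in\Z_d^2$ and $x\in\Z_G$. Let $\C[\F]$ be its group algebra, and let $\Mat_G$ be the algebra of $G\times G$ matrices. With $\{\ket{\hat y}\}$ the Fourier basis of $\C^G$, define the unitary element
\begin{equation}
 V_u=\Big(\sum_x\ket{x}\bra{x}\otimes g_{u,x}\Big)\Big(\sum_y\ket{\hat y}\bra{\hat y}\otimes h_{u,y}\Big)
\end{equation}
of $\Mat_G\otimes\C[\F]$. A unitary representation $\pi$ of $\F$ on $\C^J$ turns it into a unitary $\pi(V_u)$ on $\C^G\otimes\C^J$. Here and below, a representation acts as the identity map on matrix factors.

Let $\pi_1,\dots,\pi_T$ be unitary representations of $\F$ on $\C^J$, to be chosen in Section \ref{sec:bound}. Each party has four registers: a tag $\C^T$, a key register $\C^d$, a data register $\C^G$, and an auxiliary register $\C^J$. For $1\leq t\leq T$ and $i,j\in\Z_J$, define
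\begin{multline}
\label{eq:psi}
 \ket{\psi_{m,t,u,i,j}}=\ket{t,t}\otimes\ket{B_u}\\
 \otimes\big(\pi_t(V_u)\otimes\pi_t(V_u)\big)^\dagger\big(\ket{\Theta_m}\otimes\ket{i,j}\big).
\end{multline}
One factor $\pi_t(V_u)$ acts on Alice's data and auxiliary registers, and the other on Bob's. These vectors are orthonormal. Let $\omega_m$ be the uniform mixture of $\psi_{m,t,u,i,j}$ over $t,u,i,j$. The $M$ states $\omega_m$ are mutually orthogonal.

\begin{lemma}
\label{lem:open}
There is an LOCC protocol that, on input $\psi_{m,t,u,i,j}\otimes\Phi_d$, reveals $(m,t,u,i,j)$ to both parties with certainty and leaves them with exactly $\Phi_d$.
\end{lemma}

\begin{proof}
The protocol has three steps.
\begin{enumerate}
 \item Both parties read $t$. Alice teleports her key register to Bob, consuming $\Phi_d$. Bob measures in the Bell basis and announces $u$.
 \item Each party applies $\pi_t(V_u)$. They now hold $\ket{\Theta_m}\otimes\ket{i,j}$.
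 \item They measure the auxiliary registers and the $M$-dimensional factors of the data registers in the standard basis, and exchange the outcomes.
\end{enumerate}
The outcomes of the last step are $i,j$ and a pair $(z,z+m)$. The factor $\Phi_d$ of $\Theta_m$ is untouched.
\end{proof}

\section{Upper bound of separable measurements}
\label{sec:bound}
We now show that an entangled state of dimension much smaller than $d$ gives almost no access to $\omega_m$. Define the unital $*$-homomorphism
\begin{equation}
 \iota_u(A)=V_u^\dagger(A\otimes1)V_u\qquad(A\in\Mat_G),
\end{equation}
and put
\begin{align}
 R_{u,m}&=(\iota_u\otimes\iota_u)(G^2\Theta_m),\\
 L_m&=\sum_uB_u\otimes R_{u,m}.
\end{align}
Averaging Eq.~\eqref{eq:psi} gives
\begin{equation}
\label{eq:omega}
 \omega_m=\frac1T\sum_t\ket{t,t}\bra{t,t}\otimes\frac{(\pi_t\otimes\pi_t)(L_m)}{(dGJ)^2}.
\end{equation}
We compare this with the separable state
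\begin{equation}
\label{eq:sigma}
 \sigma=\frac1T\sum_t\ket{t,t}\bra{t,t}\otimes\frac{\id}{(dGJ)^2}.
\end{equation}
For $N$ subsystems assisted by $\Phi_D$, the difference is described by
\begin{equation}
\label{eq:W}
 W=D^2\Phi_D\otimes(L_{m_1}\otimes\cdots\otimes L_{m_N}-\id).
\end{equation}
It suffices to bound $W$ from {\it below} on product vectors. If the outcomes of a measurement lose little probability in total, then by normalization they also gain little.

Let $\lambda$ be the left regular representation of $\F$ on $\ell^2(\F)$. Transposes on this space refer to the basis of group elements.

\begin{lemma}
\label{lem:free}
Let $3N\leq d$, and represent each of the $2N$ copies of $\C[\F]$ in Eq.~\eqref{eq:W} by $\lambda$. Then for all unit vectors $a,b\in\C^D\otimes(\C^d\otimes\C^G\otimes\ell^2(\F))^{\otimes N}$,
\begin{equation}
 \bra{a,b}W\ket{a,b}\geq-\frac{12ND}{d}.
\end{equation}
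\end{lemma}

\begin{proof}
We omit the symbol $\lambda$. Let $p_u$ project onto the span of the reduced words whose leftmost letter is $g_{u,x}^{\pm1}$ or $h_{u,x}^{\pm1}$ for some $x$, and let $q_u=\id-p_u$. The projectors $p_u$ are diagonal and mutually orthogonal.

If $f\neq1$ is a word in the generators with index $u$, it maps the range of $q_u$ into the range of $p_u$, so $q_ufq_u=0$. In the expansion
\begin{multline}
 \iota_u(A)=\sum_{x,x',y,y'}\langle\hat y|x\rangle\bra{x}A\ket{x'}\langle x'|\hat y'\rangle\\
 \times\ket{\hat y}\bra{\hat y'}\otimes h_{u,y}^{-1}g_{u,x}^{-1}g_{u,x'}h_{u,y'},
\end{multline}
the word is trivial exactly when $x=x'$ and $y=y'$. Since $|\langle\hat y|x\rangle|^2=1/G$, we obtain
\begin{equation}
\label{eq:compress}
 q_u\iota_u(A)q_u=\tau(A)q_u.
\end{equation}

{\it One subsystem.} Fix $m$. We have $\ket{\Theta_m}=(\id\otimes U)\ket{\Phi_G}$ for a unitary $U$. By Eq.~\eqref{eq:weyl},
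\begin{equation}
 R_{u,m}=\sum_P\iota_u(P)\otimes\iota_u(U\bar PU^\dagger).
\end{equation}
For $P\neq\id$, put $S_{u,P}=\iota_u(P)q_u$ and $S'_{u,P}=\iota_u(U\bar PU^\dagger)q_u$. Eq.~\eqref{eq:compress} gives
\begin{equation}
\label{eq:S}
 S_{u,P}=p_uS_{u,P},\qquad S_{u,P}^\dagger S_{u,Q}=\delta_{PQ}\,q_u.
\end{equation}
For fixed $u$, the $S_{u,P}$ are thus partial isometries with orthogonal ranges, and $\sum_PS_{u,P}S_{u,P}^\dagger\leq\id$. The same statements hold for $S'_{u,P}$. With $E_u=q_u\otimes q_u$, we have
\begin{equation}
\label{eq:RE}
 R_{u,m}E_u=E_u+Y_u,\qquad E_uR_{u,m}E_u=E_u,
\end{equation}
where $Y_u=\sum_{P\neq\id}S_{u,P}\otimes S'_{u,P}$.

Apply the operator Cauchy--Schwarz inequality
\begin{equation}
 \Big\|\sum_PA_PC_P\Big\|^2\leq\Big\|\sum_PA_PA_P^\dagger\Big\|\,\Big\|\sum_PC_P^\dagger C_P\Big\|
\end{equation}
to $A_P=S_{u,P}\otimes\id$ and $C_P=\id\otimes(S'_{u,P})^T$. Since $C_P^\dagger C_P=\id\otimes(S'_{u,P}S_{u,P}^{\prime\dagger})^T$, both factors on the right are at most $1$. Together with Eq.~\eqref{eq:S}, this shows that
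\begin{equation}
\label{eq:Y}
 \|Y_u^\Gamma\|\leq1,\qquad Y_u^\Gamma=(p_u\otimes\id)Y_u^\Gamma(\id\otimes p_u).
\end{equation}
Note that this bound does not depend on $G$.

Since $\sum_uB_u=\id$, Eq.~\eqref{eq:RE} gives
\begin{equation}
\label{eq:Delta}
 \sum_uB_u\otimes R_{u,m}E_u=\id+\Delta_m,
\end{equation}
where
\begin{equation}
 \Delta_m^\Gamma=\sum_uB_u^\Gamma\otimes\big(Y_u^\Gamma-p_u\otimes\id-q_u\otimes p_u\big).
\end{equation}
Split the right-hand side into three sums. In each of them, the terms with different $u$ have orthogonal ranges, and so do their adjoints. For the first sum this is Eq.~\eqref{eq:Y}. The norm of each sum is therefore the largest norm of a term, which is at most $\|B_u^\Gamma\|=1/d$. Hence
\begin{equation}
\label{eq:Deltanorm}
 \|\Delta_m^\Gamma\|\leq3/d.
\end{equation}

{\it Several subsystems.} For $\mathbf{u}=(u_1,\dots,u_N)$, let $R=\otimes_nR_{u_n,m_n}$ and $E=\otimes_nE_{u_n}$. Then $R\geq0$, $E$ is a projector, and $ERE=E$. Expanding $(\id-E)R(\id-E)\geq0$ gives
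\begin{equation}
 R\geq RE+ER-E\geq RE+ER-\id.
\end{equation}
Take the tensor product with $\otimes_nB_{u_n}$ and sum over $\mathbf{u}$. By Eq.~\eqref{eq:Delta},
\begin{equation}
\label{eq:Lambda}
 \bigotimes_nL_{m_n}-\id\geq\Lambda+\Lambda^\dagger,
\end{equation}
where $\Lambda=\otimes_n(\id+\Delta_{m_n})-\id$. The partial transpose acts on each subsystem separately, so Eq.~\eqref{eq:Deltanorm} implies
\begin{equation}
 \|\Lambda^\Gamma\|\leq(1+3/d)^N-1\leq6N/d.
\end{equation}
Here we used $e^x-1\leq2x$ for $0\leq x\leq1$. Finally, $W\geq D^2\Phi_D\otimes(\Lambda+\Lambda^\dagger)$ by Eq.~\eqref{eq:Lambda}, and $\|D^2\Phi_D^\Gamma\|=D$. Eq.~\eqref{eq:gamma} completes the proof.
\end{proof}

The next lemma transfers such bounds to finite dimension. Let $\mathfrak{A}_r=\Mat_r\otimes\C[\F]^{\otimes T}$. For a Hermitian $H\in\mathfrak{A}_r\otimes\mathfrak{A}_r$ and unitary representations $\nu_1,\dots,\nu_T$ of $\F$, represent the $t$th copy of $\C[\F]$ by $\nu_t$ on both sides. Let $\mu(H;\nu_1,\dots,\nu_T)$ be the infimum of $\bra{a,b}H\ket{a,b}$ over unit vectors $a,b$ in this representation.

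\begin{lemma}
\label{lem:finite}
Let $T\geq1$ and $\eta>0$, and let $\mathcal{H}$ be a finite set of Hermitian elements of the algebras $\mathfrak{A}_r\otimes\mathfrak{A}_r$, $r\geq1$. There are unitary representations $\pi_1,\dots,\pi_T$ of a common finite dimension such that every $H\in\mathcal{H}$ satisfies
\begin{equation}
 \mu(H;\pi_1,\dots,\pi_T)\geq\mu(H;\lambda,\dots,\lambda)-\eta.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:finite}. The lemma supplies a different representation for each tensor factor, whereas all subsystems must be sampled from one ensemble. This is the purpose of the tag: independent samples rarely share it.

\begin{theorem}
\label{thm:hide}
For all $d,M\geq2$ and $\eta\in(0,1)$, one can choose finite $T,J$ and representations $\pi_1,\dots,\pi_T$ such that for all $N,D\geq1$ and all $\mathbf{m}\in\Z_M^N$,
\begin{equation}
 \dist\big(\Phi_D\otimes\omega_{\mathbf{m}},\Phi_D\otimes\sigma^{\otimes N}\big)\leq\frac{12ND}{d}+\eta.
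\end{equation}
\end{theorem}

\begin{proof}
Since $\dist\leq1$, only the finitely many triples $(N,D,\mathbf{m})$ with $12ND<d$ need to be considered. Fix $T\geq d^2/\eta$.

For each such triple and each sequence $\mathbf{t}=(t_1,\dots,t_N)$ of distinct tags, regard $W$ as an element of $\mathfrak{A}_r\otimes\mathfrak{A}_r$ with $r=D(dG)^N$, by placing the group algebra of the $n$th subsystem in the factor $t_n$. Lemma \ref{lem:free} gives $\mu(W;\lambda,\dots,\lambda)\geq-12ND/d$, because tracing out the unused factors turns a product vector into a mixture of product vectors. Choose $\pi_1,\dots,\pi_T$ by applying Lemma \ref{lem:finite} to all these elements with accuracy $\eta/2$.

Let $W_{\mathbf{t}}$ be the matrix obtained from $W$ by using $\pi_{t_n}$ in the $n$th subsystem. It acts on a space of dimension $\Omega=D^2(dGJ)^{2N}$. Its expectation in any product unit vector is at least $-\delta$, where $\delta=12ND/d+\eta/2$. By Eqs.~\eqref{eq:omega} and \eqref{eq:sigma}, $W_{\mathbf{t}}/\Omega$ is the difference of the two states in the theorem, conditioned on the tags $\mathbf{t}$.

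Every separable POVM $\{M_v\}$ on this space satisfies $\tr(M_vW_{\mathbf{t}})\geq-\delta\tr M_v$. The numbers $\tr(M_vW_{\mathbf{t}})$ sum to zero, so
\begin{align}
 \frac1{2\Omega}\sum_v|\tr(M_vW_{\mathbf{t}})|
 &=\frac1\Omega\sum_v\max\{0,-\tr(M_vW_{\mathbf{t}})\}\nonumber\\
 &\leq\frac\delta\Omega\sum_v\tr M_v=\delta.
\end{align}
A separable POVM on the whole system restricts to a separable POVM for each $\mathbf{t}$. The tags are uniform in both states, and two of them coincide with probability at most $N^2/(2T)\leq\eta/2$. Averaging over $\mathbf{t}$ gives the bound $\delta+\eta/2$.
\end{proof}

\section{Consequences for interactive games and data hiding}
\label{sec:game}
To obtain the jump, we attach to each subsystem a $1/k$ share of the entanglement required by Lemma \ref{lem:open}.

\begin{theorem}
\label{thm:main}
Let $k\geq2$ and $\epsilon\in(0,1)$.

(a) For every $M\geq2$, there are $M$ mutually orthogonal states $\rho_m$ and a state $\rho_*$ on a finite-dimensional bipartite system such that
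\begin{equation}
\label{eq:blind}
 \dist(\rho_{\mathbf{m}},\rho_*^{\otimes N})\leq\epsilon\qquad(N<k,\ \mathbf{m}\in\Z_M^N),
\end{equation}
while for every $N\geq k$ a finite two-way LOCC protocol identifies $\mathbf{m}$ from $\rho_{\mathbf{m}}$ with certainty. For uniform probabilities, $\gamma^{(N)}\leq M^{-N}+\epsilon$ when $N<k$.

(b) There is a finite-dimensional ensemble of equiprobable orthogonal pure states with $\gamma^{(N)}\leq\epsilon$ for $1\leq N<k$ and $\gamma^{(N)}=1$ for $N\geq k$.

The upper bounds also hold for separable measurements.
\end{theorem}

\begin{proof}
(a) Take an integer $s\geq24k/\epsilon$, and apply Theorem \ref{thm:hide} with $d=s^k$ and $\eta=\epsilon/2$. Put
\begin{equation}
 \rho_m=\Phi_s\otimes\omega_m,\qquad\rho_*=\Phi_s\otimes\sigma.
\end{equation}
The $N$ copies of $\Phi_s$ form $\Phi_D$ with $D=s^N$.

If $N<k$, then $12ND/d\leq12k/s\leq\epsilon/2$, which proves Eq.~\eqref{eq:blind}. Any separable POVM then satisfies $\tr(M_{\mathbf{m}}\rho_{\mathbf{m}})\leq\tr(M_{\mathbf{m}}\rho_*^{\otimes N})+\epsilon$. The average of the right-hand side over $\mathbf{m}$ is $M^{-N}+\epsilon$.

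If $N\geq k$, the first $k$ copies of $\Phi_s$ form $\Phi_d$. Alice and Bob apply Lemma \ref{lem:open} to the subsystems one after another, each time using the copy of $\Phi_d$ left by the previous application.

(b) Apply (a) with $\epsilon/2$ in place of $\epsilon$ and with $M\geq2/\epsilon$. Take the uniform ensemble of the vectors $\ket{\Phi_s}\otimes\ket{\psi_{m,t,u,i,j}}$. Identifying $N$ of them includes identifying $\mathbf{m}$, so the success probability is at most $1/M+\epsilon/2\leq\epsilon$ for $N<k$. For $N\geq k$, the protocol above reveals all the indices.
\end{proof}

Following \cite{AK}, regard the ensemble as a game. The referee samples a state, sends its halves to the players, and accepts if both return its label. The $N$-fold repetition has value $\gamma^{(N)}$. Theorem \ref{thm:main} with $k=2$ thus gives games of arbitrarily small value whose two-fold repetition is won with certainty. In particular, if a nondecreasing function $f$ satisfies $\gamma^{(2)}\leq f(\gamma^{(1)})$ for all ensembles, then $f(x)\geq1$ for every $x>0$.

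Without the shares $\Phi_s$, the same states settle the question of \cite{PS}.

\begin{corollary}
\label{cor:catalyst}
For all $n\geq1$, $M\geq2$ and $\epsilon\in(0,1)$, there are an integer $d$, mutually orthogonal states $\omega_0,\dots,\omega_{M-1}$, and a separable state $\sigma$, all finite dimensional, with the following properties.

(a) $\dist(\omega_{\mathbf{m}},\sigma^{\otimes n})\leq\epsilon$ for all $\mathbf{m}\in\Z_M^n$, but one LOCC protocol maps $\omega_m\otimes\Phi_d$ exactly to $\ket{m,m}\bra{m,m}\otimes\Phi_d$ for every $m$.

(b) Every two-qubit state $\xi$ obtained from $\omega_0^{\otimes n}$ by an LOCC channel has $\tr(\xi\Phi_2)\leq(1+3\epsilon)/2$, but LOCC maps $\omega_0\otimes\Phi_d$ exactly to $\Phi_M\otimes\Phi_d$.
\end{corollary}

\begin{proof}
Part (a) follows from Lemma \ref{lem:open} and from Theorem \ref{thm:hide} with $D=1$, $d\geq24n/\epsilon$ and $\eta=\epsilon/2$. The transformation in (b) consists of the first two steps of Lemma \ref{lem:open}, after which the other registers are discarded.

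For the bound in (b), test $\xi$ by measuring one of the three nontrivial Pauli stabilizers of $\Phi_2$, chosen at random. This LOCC test accepts with probability $(1+2\tr\xi\Phi_2)/3$. If the input $\omega_0^{\otimes n}$ is replaced by $\sigma^{\otimes n}$, the output is separable and is accepted with probability at most $2/3$. By (a), the two probabilities differ by at most $\epsilon$.
\end{proof}

For $M=2$, the states $\omega_0$ and $\omega_1$ hide a bit. LOCC guesses it with probability at most $1/2+\epsilon$ even from $n$ copies, whereas one copy and a catalyst reveal it.

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have shown that the counterexample of Akibue and Kato can be strengthened to the extreme. For suitable ensembles of orthogonal pure states, the success probability stays below $\epsilon$ up to any chosen number of subsystems and equals $1$ from then on. Orthogonal maximally entangled states allow only a linear increase. The source of the jump is entanglement that is nearly invisible to separable measurements and can nevertheless be released exactly by a catalyst.

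Three questions remain. First, Lemma \ref{lem:finite} gives no bound on the dimension, and it would be useful to know how fast the dimension must grow as $\epsilon\to0$. Second, the measurement in \cite{AK} uses one-way communication, whereas our Alice needs to hear the key from Bob. We do not know whether the jump can be achieved by one-way LOCC. Third, the set of $N$ with $\gamma^{(N)}=1$ is closed under addition, but this does not force it to be an interval. We do not know whether $\gamma^{(2)}=1$ is compatible with an arbitrarily small $\gamma^{(3)}$.

\appendix

\section{Discrimination of one maximally entangled state}
\label{app:random}
Here we prove the bound $\gamma^{(1)}\geq w/2$ used in Theorem \ref{thm:mes}. Keep only the states with $m\leq d$, and write them as $(\id\otimes U_m)\ket{\Phi_d}$. Orthogonality means that $\tr U_m^\dagger U_{m'}=0$ for $m\neq m'$.

Alice measures in a Haar-random basis and announces the outcome vector $\bar e$. Whatever $m$ is, $e$ is Haar distributed, and Bob holds $U_m\ket{e}$. Let $K$ be the Gram matrix of these vectors. For a traceless unitary $U$, we have $\mathbb{E}|\bra{e}U\ket{e}|^2=1/(d+1)$. Hence
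\begin{equation}
 \mathbb{E}\,(K^2)_{mm}\leq1+\frac{d-1}{d+1}<2.
\end{equation}
Bob applies the square-root measurement, which identifies $U_m\ket{e}$ with probability $[(\sqrt K)_{mm}]^2$. H\"older's inequality for the spectral measure of $K$ gives
\begin{equation}
 1=K_{mm}\leq[(\sqrt K)_{mm}]^{2/3}\,[(K^2)_{mm}]^{1/3}.
\end{equation}
The probability is therefore at least $1/(K^2)_{mm}$, a bound due to Montanaro \cite{Montanaro}. By Jensen's inequality, its expectation exceeds $1/2$ for each $m\leq d$. Some fixed basis thus achieves success probability at least $w/2$.

\section{Finite-dimensional representations}
\label{app:finite}
Here we prove Lemma \ref{lem:finite}. All tensor products of C$^*$-algebras are minimal, and $C^*_\lambda(\F)$ is the norm closure of $\lambda(\C[\F])$. We use two known facts.

{\it Fact 1} (\cite{HT}, Theorem B). There are unitary representations $\nu_n$ of $\F$ on $\C^n$ such that $\lim_n\|\nu_n(z)\|=\|\lambda(z)\|$ for every $z\in\C[\F]$.

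{\it Fact 2} (see \cite{BO}). Matrix algebras, $C^*_\lambda(\F)$, and finite tensor products of these are exact. That is, for such an algebra $\mathfrak{B}$, any C$^*$-algebra $\Pi$, and any closed two-sided ideal $\mathfrak{J}\subset\Pi$, the natural map from $(\mathfrak{B}\otimes\Pi)/(\mathfrak{B}\otimes\mathfrak{J})$ to $\mathfrak{B}\otimes(\Pi/\mathfrak{J})$ is an isomorphism.

{\it Approximation of norms.} The following use of exactness is standard and goes back to \cite{HT}. Let $\Pi$ be the algebra of bounded sequences in $\prod_n\Mat_n$, and let $\mathfrak{J}$ be the ideal of null sequences. By Fact 1, $z\mapsto(\nu_n(z))_n+\mathfrak{J}$ extends to an embedding of $C^*_\lambda(\F)$ in $\Pi/\mathfrak{J}$. The minimal tensor product respects embeddings, so Fact 2 gives
\begin{equation}
\label{eq:exact}
 \limsup_n\|(\mathrm{id}\otimes\nu_n)(z)\|=\|(\mathrm{id}\otimes\lambda)(z)\|
\end{equation}
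for every $z$ in the algebraic tensor product of $\mathfrak{B}$ and $\C[\F]$. Indeed, the left-hand side is the quotient norm in $(\mathfrak{B}\otimes\Pi)/(\mathfrak{B}\otimes\mathfrak{J})$.

Let $\mathcal{Z}\subset\bigcup_r\mathfrak{A}_r$ be finite, and let $\kappa>0$. Starting from $\lambda^{\otimes T}$, replace the factors one at a time. At step $t$, the matrix factor, the $t-1$ factors already replaced, and the $T-t$ remaining copies of $C^*_\lambda(\F)$ form an exact algebra. By Eq.~\eqref{eq:exact}, choosing $\pi_t=\nu_n$ with $n$ large increases the norm of each $z\in\mathcal{Z}$ by at most $\kappa/T$. Thus $\pi=\pi_1\otimes\cdots\otimes\pi_T$ satisfies
\begin{equation}
\label{eq:norms}
 \|\pi(z)\|\leq\|\lambda^{\otimes T}(z)\|+\kappa\qquad(z\in\mathcal{Z}).
\end{equation}
Replacing each $\pi_t$ by a direct sum of copies of itself makes the dimensions equal and changes no norm.

{\it Approximation on product vectors.} Write $H\in\mathcal{H}$ as $\sum_{i,j=1}^\ell\beta_{ij}A_i\otimes A_j$, with $\beta_{ij}$ real and $A_i\in\mathfrak{A}_r$ Hermitian. There is a constant $b$ such that $\sum_i\|\nu(A_i)\|^2\leq b^2$ in every unitary representation $\nu$ of $\F^T$. Let $C_\nu\subset\mathbb{R}^\ell$ be the closed convex hull of the points $(\bra{a}\nu(A_i)\ket{a})_{i=1}^\ell$, where $a$ runs over unit vectors. This set lies in the ball of radius $b$. By bilinearity, the infimum of $H$ over product vectors is
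\begin{equation}
\label{eq:bilinear}
 \min_{x,y\in C_\nu}\sum_{i,j}\beta_{ij}x_iy_j.
\end{equation}

For a unit vector $c\in\mathbb{R}^\ell$, the element $z_c=b+\sum_ic_iA_i$ is positive in every representation. Hence
\begin{equation}
 \max_{x\in C_\nu}c\cdot x=\|\nu(z_c)\|-b.
\end{equation}
The left-hand side is $b$-Lipschitz in $c$. Let $\mathcal{Z}$ consist of the elements $z_c$, for every $H\in\mathcal{H}$ and every $c$ in a finite $\kappa$-net of the corresponding unit sphere. Eq.~\eqref{eq:norms} then gives, for all unit vectors $c$,
\begin{equation}
 \max_{x\in C_\pi}c\cdot x\leq\max_{x\in C_{\lambda^{\otimes T}}}c\cdot x+(2b+1)\kappa.
\end{equation}
By convex separation, each point of $C_\pi$ is within distance $(2b+1)\kappa$ of $C_{\lambda^{\otimes T}}$. Passing from $\lambda^{\otimes T}$ to $\pi$ therefore lowers Eq.~\eqref{eq:bilinear} by at most $2b\|\beta\|(2b+1)\kappa$. The constants $b$ and $\|\beta\|$ depend only on $H$, and $\mathcal{H}$ is finite, so a sufficiently small $\kappa$ proves the lemma.

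\end{document}
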